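# Limits of Branch-and-Cut for Sampled Chance-Constrained Bin Packing

Claude

*Autonomous unpublished manuscript*

We study which lower bounds branch-and-cut can prove for chance-constrained bin packing with sampled scenarios. The $n$ item sizes are independent and identically distributed, there are $n^a$ scenarios with $a>1$, and the number $m$ of bins to be ruled out is fixed as $n$ grows. We allow the bilinear formulation of Wang, Li and Mehrotra, their cover, clique and projection inequalities, probabilistic covers up-lifted by quantiles, and branching on variables. We also allow $n^\delta$ rounds of the sum-of-squares hierarchy at every node, where $0<\delta<1$. Suppose that $2+2(a-1)/(1-\delta)$ is not an integer, and let $k$ be its integer part. With high probability, such a method treats the sizes as if they were only $k$-wise independent. If some $k$-wise independent sizes with the given marginal let $n/m$ items share a bin, with fixed slack in capacity and risk, and $m$ is large enough, then ruling out $m$ bins takes $2^{\lfloor n^\delta\rfloor}$ leaves. If none do, again with slack, then $O(n^\delta)$ rounds rule out $m$ bins at the root. For suitable two-point distributions, the remaining gap is a factor of order $\varepsilon^{-1/k}$ at risk level $\varepsilon$.

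*Key words:* chance-constrained programming, bin packing, branch-and-cut, sum-of-squares, limited independence

## 1. Introduction

Chance-constrained bin packing assigns items of random size to as few bins as possible, so that each bin overflows with probability at most $\varepsilon$. Wang et al. (2021) solve sampled instances of this problem for operating room planning. They derive cuts from a bilinear formulation and strengthen them with quantiles of single-scenario knapsack values. In many of their experiments most of the time goes into raising the lower bound by one room. They close by asking whether their method can be combined with the probabilistic covers of Song et al. (2014).

We determine how far such a combination can go on large sampled instances with identically distributed items, even when it is reinforced by semidefinite programming. The underlying problem is simple, since the risk of a bin depends only on how many items it holds. The sample also estimates all these risks accurately. The difficulty lies in proving a lower bound from the scenarios, and it decreases in steps as scenarios are added.

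### 1.1. Literature Review on Chance-Constrained Programs

Luedtke and Ahmed (2008) bound the sample size needed for a sampled problem to approximate the true one. Quantile strengthening and mixing inequalities are developed in Song et al. (2014) and Luedtke (2014), and Xie and Ahmed (2018) study the quantile closure. Tree-size lower bounds for other integer programs appear in Chvátal (1980) and Dey et al. (2023). Dey et al. (2026) analyze dual decomposition on random two-stage packing programs. We know of no earlier result relating the number of sampled scenarios to the bound that branch-and-cut can prove under chance constraints.

Our threshold is a discrete moment problem in the sense of Prékopa (1990). Benjamini et al. (2012) study such problems for $k$-wise independent bits.

### 1.2. Literature Review on Refutation of Random Instances

The closest work is that of Kothari et al. (2017), which builds on Barak et al. (2015). Together with the algorithms of Allen et al. (2015) and Raghavendra et al. (2017), it shows that limited independence governs sum-of-squares bounds for random constraints of small arity. Our exponents and our positivity argument come from that work. Kothari et al. (2019) treat global cardinality constraints, and Gollakota et al. (2023) use moment matching for certification in learning.

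Those results do not apply directly here, for four reasons:

- A scenario may involve all $n$ items.
- Each bin has its own global chance constraint.
- The cuts are obtained by solving knapsack problems over all scenarios.
- A condition on a single bin must be turned into a joint assignment to $m$ bins.

### 1.3. Contributions of this Paper

All results concern independent, identically distributed sizes and a fixed number of bins.

- We prove an exponential lower bound on tree size whenever a $k$-wise independent version of one bin is feasible with slack and $m$ is large enough (Theorem 1). No complexity assumption is used.
- We prove a converse in the same system. If every such version is infeasible with slack, the root relaxation suffices (Theorem 2).
- We give two-point distributions with a gap of order $\varepsilon^{-1/k}$. This order is the largest possible once a fixed capacity slack is allowed. For every $\varepsilon$, every $a>1$ and every $\delta<1$, some two-point distribution leaves a constant-factor gap.

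### 1.4. Organization

Section 2 defines the trees and states the theorems. Section 3 studies the moment problem. Sections 4 and 5 prove the theorems, Section 6 gives the examples, and Section 7 concludes. Appendix A contains three deferred proofs.

## 2. Model and Main Results

### 2.1. Bilinear Formulation and Valid Inequalities

There are $n$ items, $n$ available bins of capacity one, and $N$ equally likely scenarios $\xi^\omega\in[0,1]^n$. For $\alpha\in\mathbb R^n$ write $\alpha(Y)=\sum_{i\in Y}\alpha_i$. A set $Y$ *fits* in scenario $\omega$ if $\xi^\omega(Y)\le1$. Let
$$h^\omega(\alpha)=\max\{\alpha(Y): Y\text{ fits in }\omega\}.$$
Let $Q(\alpha)$ be the $(\lfloor\varepsilon N\rfloor+1)$-st smallest of these $N$ values. Define $Q_i(\alpha)$ in the same way, with the added requirement $i\in Y$.

The bilinear formulation minimizes $\sum_jx_j$ over binary $x,y,z$ subject to
$$y_{ij}\le x_j,\qquad \sum_jy_{ij}=1,\qquad \sum_\omega z_j^\omega\ge(1-\varepsilon)N,\qquad z_j^\omega\big(h^\omega(\xi^\omega)-\xi^\omega\cdot y_j\big)\ge0. \tag{1}$$
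We allow two families of cuts.

**Scenario cuts of width $d$.** These have the form $\alpha\cdot y_j+\sum_{\omega\in W}\gamma_\omega z_j^\omega\le\beta$ with $|W|\le d$. They must hold for every real $y_j$ and binary $z_j$ such that
$$\alpha\cdot y_j\le Q(\alpha),\qquad \alpha\cdot y_j\le h^\omega(\alpha)\ \text{ for all }\omega\in W\text{ with }z_j^\omega=1. \tag{2}$$

Width one includes every inequality valid for a single-scenario bilinear knapsack set. It also includes the quantile-strengthened big-M, cover and clique inequalities. In the numbering of Wang et al. (2021), it covers (5), (11), (16), (18) and (23), and implies (25). Width $d$ includes mixing inequalities with at most $d$ terms.

**Lifted probabilistic covers.** Let $C$ be a set that fails to fit in more than $\varepsilon N$ scenarios, and start with its indicator vector $\alpha$. Visit the other items in any order. Each item $i$ receives either zero or a positive coefficient of at most $|C|-1-Q_i(\alpha)$, evaluated at the current $\alpha$. The cut is $\alpha\cdot y_j\le(|C|-1)x_j$. This is quantile up-lifting as in Song et al. (2014).

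### 2.2. Branch-and-Cut Trees of Order $d$

A tree branches on individual variables among $x,y,z$. The *relaxation of order $d$* at a node is the set of linear functionals $L$ on polynomials of degree at most $2d+2$ with the following properties:

- $L(1)=1$.
- $L$ vanishes on all multiples, within this degree, of the equations $w^2=w$ for the variables $w$, the assignment equations, and the branching equations of the node.
- $L(q^2g)\ge0$ whenever $\deg q\le d$ and either $g=1$ or $g\ge0$ is an inequality in (1), a scenario cut of width $d$, or a lifted probabilistic cover.

This is the hierarchy of Lasserre (2001) applied to the formulation and all the cuts at once. For $d\ge1$ it dominates the corresponding linear relaxation. A tree *excludes $m$ bins* if no leaf has a feasible $L$ with $L(\sum_jx_j)\le m$.

### 2.3. Main Results

Fix $\varepsilon,\eta\in(0,1)$, $\Lambda>0$, $a>1$, $\delta\in[0,1)$ and an integer $k\ge2$. Put
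$$\kappa=2+\frac{2(a-1)}{1-\delta}.$$
For each $s$, let $F_s$ be any distribution on $[0,1]$ with mean at most $\Lambda/s$. The random instance has $n=ms$ items and $N=\lceil n^a\rceil$ scenarios, with all $nN$ sizes drawn independently from $F_s$. "With high probability" (w.h.p.) refers to $s\to\infty$ with $m$ fixed.

Define the most favorable risk under $k$-wise independence by
$$r_k(s,t)=\inf\big\{\mathbb P(\xi_1+\dots+\xi_s>t):\ \xi_1,\dots,\xi_s\sim F_s\text{ are $k$-wise independent}\big\}.$$

**Theorem 1.** *Suppose that $\delta>0$, $k+1>\kappa$, and $r_k(s,1-\eta)<\varepsilon-\eta$ for all large $s$. There is $m_0$ such that, for each fixed $m\ge m_0$, w.h.p. every tree of order $d=\lfloor n^\delta\rfloor$ that excludes $m$ bins has at least $2^d$ leaves.*

**Theorem 2.** *Suppose that $k<\kappa$ and $r_k(s,1+\eta)\ge\varepsilon+\eta$ for all large $s$. For each fixed $m$ there is a constant $C$ such that w.h.p. the root relaxation of order $\lceil Cn^\delta\rceil$ excludes $m$ bins. No cuts are needed.*

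When $\kappa$ is not an integer, $k=\lfloor\kappa\rfloor$ meets the exponent condition in both theorems. For $\delta=0$, the relaxation in Theorem 2 is a semidefinite program of polynomial size, and it applies once $a>k/2$.

## 3. The Moment Problem

### 3.1. Rounding the Sizes

Choose $\theta>0$ with $1/\theta$ an integer and
$$\theta\le\min\{\eta/8,\ \eta^3/(2^{10}C_0^2\Lambda)\},$$
where $C_0\ge1$ is the absolute constant of Lemma 6.

A size is *small* if it is at most $\theta$, and *large* otherwise. The *class* of a large size $\xi$ is the value $v$ obtained by rounding it up to a multiple of $\theta^2$. Thus $(1-\theta)v\le\xi\le v$. Let $\mathcal V$ be the set of classes, and write $\langle u\rangle=\sum_v vu_v$ for $u\in\mathbb N^{\mathcal V}$. For $\xi\sim F_s$, put
$$b=s\,\mathbb E[\xi;\ \xi\le\theta]\le\Lambda,\qquad \lambda_v(s)=s\,\mathbb P(\xi\text{ has class }v)\le\Lambda/\theta .$$

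For a $k$-wise independent family of $s$ sizes, let $X$ count the large sizes by class. The small sizes have a sum with mean $b$ and variance at most $\theta\Lambda$. By Chebyshev's inequality, that sum is within $\eta/8$ of $b$ except with probability $\eta/16$. Define
$$A_s^-=\{u:\langle u\rangle+b>1-\eta/2\},\qquad A_s^+=\{u:(1-\theta)\langle u\rangle+b>1+\eta/2\}.$$
Outside the exceptional event, $X\in A_s^-$ forces a total above $1-\eta$, and a total above $1+\eta$ forces $X\in A_s^+$. Hence, under the hypotheses of Theorems 1 and 2 respectively,
$$\mathbb P(X\in A_s^-)\le\varepsilon-7\eta/8\quad\text{for some such family}, \tag{3}$$
$$\mathbb P(X\in A_s^+)\ge\varepsilon+7\eta/8\quad\text{for every such family}. \tag{4}$$
The sets $A_s^\pm$ are closed upward. Only finitely many different sets occur, because $\langle u\rangle\in\theta^2\mathbb N$.

### 3.2. Trades and Polynomials

Let $\Pi_\lambda$ be the product of Poisson laws with means $\lambda_v$. A *trade* is a finitely supported function $\Delta$ on $\mathbb N^{\mathcal V}$ such that $\sum_u\Delta(u)p(u)=0$ for all polynomials $p$ of degree at most $k$. It is *admissible* at $\lambda$ if $\Pi_\lambda+\Delta>0$ on its support.

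In a $k$-wise independent family, $X$ has the multinomial moments up to degree $k$. Conversely, any law for the counts of $s$ items with these moments comes from such a family. To see this, arrange the classes in uniformly random order and draw each size independently given its class, treating "small" as one more class. The probability of a class pattern on $k$ items is the expectation of a polynomial of degree at most $k$ in $X$, so it has the correct value.

**Proposition 1.** *Let $A$ be closed upward, and let $\lambda(s)\to\lambda$ along a subsequence.*

*(i) Suppose that, along the subsequence, some $k$-wise independent family has $\mathbb P(X\in A)\le\rho'<\rho$. Then a rational admissible trade satisfies $\Pi_\lambda(A)+\Delta(A)<\rho$.*

*(ii) Suppose that every such family has $\mathbb P(X\in A)\ge\rho$. Then a polynomial $p$ of degree at most $k$ satisfies $p\le\mathbf 1_A$ on $\mathbb N^{\mathcal V}$ and $\mathbb E_{\Pi_\lambda}p\ge\rho$.*

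*Proof.* We first show that the trade or the polynomial always exists. Coordinates with $\lambda_v=0$ can be deleted. A trade on the remaining face is still a trade, and a polynomial below $\mathbf 1_A$ on that face stays below it because $A$ is closed upward.

On the box $G_r=\{0,\dots,r\}^{\mathcal V}$, with $r\ge k$, minimize $\nu(A)$ over nonnegative measures $\nu$ that have the same moments of degree at most $k$ as $\Pi_\lambda|_{G_r}$. Suppose the minimum is below $\rho-\Pi_\lambda(G_r^c)$ for some $r$. Then shrinking $\nu-\Pi_\lambda|_{G_r}$ slightly gives the required admissible trade. It can be made rational, since the trades on $G_r$ form a rational subspace.

Otherwise, linear programming duality gives polynomials $p_r\le\mathbf 1_A$ on $G_r$ with $\sum_{G_r}\Pi_\lambda\,(1-p_r)\le1-\rho$. All summands are nonnegative. So the values of $p_r$ on $G_k$ are bounded, and hence so are its coefficients. A limit point of $(p_r)$ is the required polynomial.

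The multinomial probabilities and moments converge to those of $\Pi_\lambda$. In case (i), the polynomial would give $\rho'\ge\mathbb E\,p(X)\ge\rho-o(1)$, which is impossible. In case (ii), adding the trade to the multinomial law would give a family with $\mathbb P(X\in A)<\rho$ for large $s$. □

### 3.3. From One Bin to Many

We describe assignments by *labels* in $[m]$. Random labels are *$k$-wise uniform* if any $k$ or fewer of them are independent and uniform.

**Lemma 1.** *Under (3) there is $m_0$ with the following property. For each $m\ge m_0$ and all large $s$, there is a random rule that labels the large items of a scenario and is $k$-wise uniform given the scenario. The class counts $X_j$ of each label $j$ satisfy $\mathbb P(X_j\in A_s^-)\le\varepsilon-2\eta/3$, over the scenario and the rule.*

*Proof.* Let $(A,\lambda)$ be a limit point of $(A_s^-,\lambda(s))$. Take $\Delta$ from Proposition 1(i) with $\rho=\varepsilon-3\eta/4$. Its finitely many strict inequalities hold with a uniform margin on a neighborhood $O$ of $\lambda$. Let $q\Delta$ be integral, and put $\Delta_m=q\lfloor m/q\rfloor\Delta$.

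The rule has three steps.

1. Label the large items independently and uniformly, and form the histogram $H(u)=|\{j:X_j=u\}|$.
2. Replace $H$ by $H+\Delta_m$ if the latter is nonnegative.
3. Output a uniformly random labeling with the resulting histogram.

Such a labeling exists, since a trade preserves the number of labels and the total of each class.

Fix the scenario. Given the histogram, consider the probability that at most $k$ specified items receive specified labels. It is a constant times the average, over permutations of the labels, of a product of falling factorials of the counts. It is therefore a symmetric polynomial of degree at most $k$ in $X_1,\dots,X_m$. Every such polynomial is a polynomial in the power sums $\sum_jX_j^\beta$ with $|\beta|\le k$. A trade preserves these sums, so the output is $k$-wise uniform.

Now let the scenario be random and $\lambda(s)\in O$. For fixed $m$, the counts in step 1 are within $o(1)$ in total variation of $m$ independent draws from $\Pi_{\lambda(s)}$. By Chebyshev's inequality the replacement occurs with probability $1-O(1/m)-o(1)$. By symmetry,
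$$\mathbb P(X_j\in A)=\Pi_{\lambda(s)}(A)+\Delta(A)+O(1/m)+o(1).$$
The set of limit points is compact, so finitely many neighborhoods cover all large $s$. A single $m_0$ serves for all of them. □

## 4. Lower Bound on the Branch-and-Cut Tree

### 4.1. Two Tools

The first tool makes a bound on an expected sum hold in every outcome, while keeping limited independence.

**Lemma 2.** *Fix integers $\tau,m,A_0$ and $\gamma>0$, and let $B$ be a sufficiently large prime. Let $\nu_1,\dots,\nu_B$ be laws with at most $A_0$ atoms each, and let $g_{hj}$, for $h\le B$ and $j\le m$, be functions with values in $[0,1]$. There are $\tau$-wise independent $Z_h\sim\nu_h$ such that, in every outcome and for every $j$,*
$$\sum_hg_{hj}(Z_h)\le\sum_h\mathbb E_{\nu_h}g_{hj}+\gamma B.$$

*Proof.* See Appendix A.1. □

A *local constraint* $f$ consists of a scope $e_f\subseteq[n]$, an integer $\tau_f\le|e_f|$, and a $(\tau_f-1)$-wise uniform law $\nu_f$ on $[m]^{e_f}$. A labeling *satisfies* $f$ if its restriction to $e_f$ lies in the support of $\nu_f$. A function of the labels has *degree* at most $D$ if it is a sum of functions of at most $D$ labels each.

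The second tool is the construction of Kothari et al. (2017). We need $\tau_f$ to vary with $f$, so we include a proof.

**Lemma 3.** *Let $0<\zeta\le1$ and $D\ge1$. Suppose that every set $C$ of at most $5D/\zeta$ local constraints satisfies*
$$\Big|\bigcup_{f\in C}e_f\Big|\ge\sum_{f\in C}\Big(|e_f|-\frac{\tau_f-\zeta}2\Big). \tag{5}$$
*Then there is a linear functional $\tilde{\mathbb E}$ on functions of the labels such that:*

*(i) $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}q^2\ge0$ for every $q$ of degree at most $D$;*

*(ii) $\tilde{\mathbb E}g=0$ if $g$ depends only on a set $S\supseteq e_f$ of at most $D$ labels and vanishes whenever $f$ is satisfied.*

*Proof.* See Appendix A.2. □

### 4.2. Local Constraints for the Sampled Instance

Assume the hypotheses of Theorem 1 and fix $m\ge m_0$. Choose constants in the following order.

1. Put $\Gamma=32m\Lambda/\eta$, and take $\zeta\in(0,1]$ with $k+1-\zeta>\kappa$.
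2. Take an integer $\tau'>1+2(a+1-\delta)/(1-\delta)$.
3. Take $B\ge\tau'$ from Lemma 2 for $\tau=\tau'$, $A_0=m$ and $\gamma=\eta/(16\Gamma)$.
4. Take an integer $R\ge\max\{\Gamma/\theta,\ 32B\Gamma/\eta\}$.
5. Take $B'>k$ from Lemma 2 for $\tau=k$, $A_0=m^R$ and $\gamma=\eta/20$.

Put $K=\max\{B,B'R\}$.

Rank the items of each scenario by decreasing size, breaking ties at random. The rankings are independent uniform permutations, independent of the sorted size vectors. The first $R$ items form the *head* $H_\omega$, and the others form the *tail* $T_\omega$. A scenario is *regular* if its total size is at most $\Gamma$. In a regular scenario all large items lie in the head, and every tail size is at most $\Gamma/R\le\eta/32$.

**Tail constraints.** Split the tail of each regular scenario into blocks of $B$ consecutive ranks, leaving fewer than $B$ items over. Lemma 2 gives each block a local constraint with $\tau_f=\tau'$, under which each label appears at most $(1/m+\eta/(16\Gamma))B$ times.

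Let $y\in[0,1]^n$ have at most this sum on every block. Each size in a block is at most the average size in the preceding block. The first block and the leftover items contribute at most $2B\Gamma/R\le\eta/16$. Hence
$$\sum_{i\in T_\omega}\xi_i^\omega y_i\le\frac{\xi^\omega(T_\omega)}m+\frac\eta8. \tag{6}$$

**Head constraints.** Say that label $j$ *passes* in $\omega$ if $\omega$ is regular and the labeling $c$ satisfies
$$\xi^\omega(\{i\in H_\omega:c_i=j\})+\frac{\xi^\omega(T_\omega)}m\le1-\frac\eta4. \tag{7}$$
In a regular scenario, label the large items by Lemma 1 and the other head items independently and uniformly. In any other scenario, label the head uniformly. This defines a $k$-wise uniform law on $[m]^R$ that depends only on the sorted sizes.

We bound the probability that $j$ fails. Let $Z$ be the contribution of the small sizes to the left side of (7). It is a conditional expectation of the small load that $j$ would receive under independent uniform labels. That load has mean $b$ and variance at most $\theta\Lambda$, so $\mathbb P(Z>b+\eta/4)\le\eta/64$. A scenario is irregular with probability at most $\eta/32$. If neither event occurs and $X_j\notin A_s^-$, then $j$ passes. Thus $j$ fails with probability at most $\varepsilon-0.6\eta$.

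Split the scenarios into groups of $B'$. Discard the incomplete group and every group whose heads are not disjoint. A complete group is discarded with probability $O(1/n)$, so w.h.p. $o(N)$ scenarios are lost.

In each remaining group, couple the head laws by Lemma 2, taking $g_{\omega j}$ to indicate that $j$ fails. The joint labeling is $k$-wise uniform, so it defines a local constraint with $\tau_f=k+1$.

For $j\le m$ define the following functions of the labels:
$$x_j=1,\qquad y_{ij}=\mathbf 1\{c_i=j\},\qquad z_j^\omega=\mathbf 1\{\omega\text{ is retained and }j\text{ passes in }\omega\}. \tag{8}$$
For $j>m$ put $x_j=0$, $y_j=0$ and $z_j=\mathbf 1$. Each variable depends on at most $R$ labels.

Lemma 2 bounds the number of failures in each group by its conditional expectation given the sorted sizes, plus $\eta B'/20$. Add these bounds and the discarded scenarios. By the law of large numbers, w.h.p. the resulting inequality implies
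$$\sum_\omega(1-z_j^\omega)\le(\varepsilon-\eta/2)N. \tag{9}$$
By Chernoff's bound, w.h.p. every item also lies in at most $2RN/n$ heads.

**Expansion.** Put $D=9Rd$, and condition on the sorted sizes. Each block or group occupies its own set of at most $K$ positions (scenario, rank). Take $t\le5D/\zeta$ of them, and reveal the items in their positions one at a time. Each repeats an earlier item with conditional probability at most $2Kt/n$.

Condition (5) can fail only if there are more than $\sum_f(\tau_f-\zeta)/2$ repeats. This has probability at most $\prod_f2^K(2Kt/n)^{(\tau_f-\zeta)/2}$. There are at most $N$ groups and $Nn$ blocks. Using $t!\ge(t/e)^t$, the sum over all choices is at most
$$\left[O(1)\left(\frac Nt\Big(\frac tn\Big)^{(k+1-\zeta)/2}+\frac{Nn}t\Big(\frac tn\Big)^{(\tau'-\zeta)/2}\right)\right]^t .$$
The bracket increases with $t$. At $t=5D/\zeta=O(n^\delta)$ it is $o(1)$, by the choices of $\zeta$ and $\tau'$ and the identity $\kappa=2(a-\delta)/(1-\delta)$. So (5) holds w.h.p.

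Fix an instance with all these properties, and take $\tilde{\mathbb E}$ from Lemma 3.

### 4.3. The Cuts Are Satisfied

A *reweighting* is a functional $g\mapsto\tilde{\mathbb E}[q^2g]/\tilde{\mathbb E}q^2$, where $\deg q\le D/3$ and $\tilde{\mathbb E}q^2>0$. By Lemma 3(i) it gives a probability distribution on any $2D/3$ labels. Since $K\le D/3$ for large $n$, Lemma 3(ii) shows that each local constraint has probability one.

Fix $j\le m$, and let $\bar y,\bar z$ be the reweighted means of $y_j,z_j$. They satisfy (6) and (9), because both are nonnegative combinations of inequalities on single scopes and variable bounds.

**Lemma 4.** *For large $s$, every reweighting and every $\alpha\ge0$ have the following properties.*

*(a) If $q$ is supported on one labeling of $H_\omega$, and $z_j^\omega=1$ under that labeling, then $\alpha\cdot\bar y\le h^\omega(\alpha)$.*

*(b) If $\sum_{i\in Y_0}(1-\bar y_i)\le1$, then in at least $(1-\varepsilon)N$ scenarios some set $Y\supseteq Y_0$ fits and has $\alpha(Y)\ge\alpha\cdot\bar y$.*

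*Proof.* We begin with a rounding step. Let $\omega$ be regular, and let $w\in[0,1]^n$ be integral on $H_\omega$ with $\xi^\omega\cdot w\le1-\eta/32$. Keep its integral coordinates, and maximize $\alpha$ over the others without increasing the load. An optimal vertex has at most one fractional coordinate, which lies in the tail. Rounding it up gives a set that fits, contains $\{i:w_i=1\}$, and has weight at least $\alpha\cdot w$.

In (a), the vector $\bar y$ is integral on the head. Its load is at most $1-\eta/8$ by (6) and (7), so the rounding step applies.

For (b), put $\sigma=\eta/(8R)$ and $\Phi=\{i:\bar y_i>1-\sigma\}$. Call $\omega$ *good* if
$$\bar z^\omega>\eta/8,\qquad H_\omega\cap(Y_0\setminus\Phi)=\emptyset,\qquad \alpha(H_\omega\setminus\Phi)\le\sigma\,\alpha([n]\setminus\Phi).$$
By (9), the first condition fails in at most $(\varepsilon-3\eta/8)N$ scenarios. We have $|Y_0\setminus\Phi|\le1/\sigma$, and each item lies in at most $2RN/n$ heads. So each of the other conditions fails in at most $2RN/(\sigma n)$ scenarios, using Markov's inequality for the third. At least $(1-\varepsilon)N$ scenarios are therefore good.

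Let $\omega$ be good. All items of $H_\omega\cap\Phi$ have label $j$ with probability at least $1-\eta/8$, and $j$ passes with probability greater than $\eta/8$. The two events intersect. Hence $\omega$ is regular and
$$\xi^\omega(H_\omega\cap\Phi)+\xi^\omega(T_\omega)/m\le1-\eta/4 .$$

Let $w'=\bar y+\sigma\mathbf 1_{[n]\setminus\Phi}$, which lies in $[0,1]^n$. Obtain $w$ from $w'$ by setting it to zero on $H_\omega\setminus\Phi$ and to one on $(H_\omega\cap\Phi)\cup Y_0$. These two sets are disjoint. Then
$$\alpha\cdot w\ge\alpha\cdot\bar y+\sigma\,\alpha([n]\setminus\Phi)-\alpha(H_\omega\setminus\Phi)\ge\alpha\cdot\bar y .$$
By (6),
$$\xi^\omega\cdot w\le1-\eta/4+\eta/8+\sigma\Gamma+\Gamma/R\le1-\eta/16 .$$
The rounding step completes the proof. □

**Proposition 2.** *Let $g\ge0$ be an inequality in (1), a scenario cut of width $d$, or a lifted probabilistic cover. Under the substitution (8), $\tilde{\mathbb E}[q^2g]\ge0$ for every $q$ of degree at most $2Rd$.*

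*Proof.* The bins $j>m$ are empty and satisfy all these inequalities, so let $j\le m$. A weight with $\tilde{\mathbb E}q^2=0$ contributes nothing. Indeed, for each monomial $w$ of $g$, the numbers $\tilde{\mathbb E}[q^2w]$ and $\tilde{\mathbb E}[q^2(1-w)]$ are nonnegative and sum to zero. It therefore suffices to check reweightings. The linear inequalities in (1) follow from (8) and (9).

For a scenario cut, split $q^2$ according to the labeling of the heads of the scenarios in $W$. Each piece is the square of a function of degree at most $3Rd=D/3$, and it fixes $z_j^\omega$ for $\omega\in W$. Apply Lemma 4 to the positive part of $\alpha$, with $Y_0=\emptyset$. The mean of each piece satisfies (2), and hence satisfies the cut. The same splitting, with Lemma 4(a), handles the bilinear inequality.

Suppose that $\bar y$ violates a cover inequality with no positive lifting coefficient. Then $\sum_{i\in C}(1-\bar y_i)<1$. By Lemma 4(b), $C$ fits in at least $(1-\varepsilon)N$ scenarios, a contradiction.

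For any other lifted cover, let $i$ be the last item to receive a positive coefficient. The final vector satisfies $Q_i(\alpha)\le|C|-1$. Lemma 4(b) with $Y_0=\{i\}$ gives $\alpha\cdot\bar y\le Q_i(\alpha)$. □

### 4.4. Proof of Theorem 1

We descend the tree as in the game of Pudlák and Impagliazzo (2000). A *literal* is a variable or its complement. We maintain a product $\chi$ of at most $d$ literals such that $\tilde{\mathbb E}\chi>0$, and such that $\tilde{\mathbb E}[\chi w]=0$ for every literal $w$ fixed to zero at the current node. At the root, $\chi=1$.

Put $L(p)=\tilde{\mathbb E}[\chi p]/\tilde{\mathbb E}\chi$, using (8). The Boolean and assignment equations hold identically. The inequality conditions follow from Lemma 3 and Proposition 2, applied to $\chi q$.

Let $w$ be fixed to zero, and let $p$ be a product of at most $2d+1$ literals. Then $0\le\chi wp\le\chi w$, and these functions involve at most $D$ labels in all. Hence $L(wp)=0$. Thus $L$ is feasible with objective value $m$, and the node is not a leaf.

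Let $w$ be the branching variable. If $L(w)\in\{0,1\}$, move to the agreeing child and keep $\chi$. Otherwise enter both children, with $\chi w$ and $\chi(1-w)$ respectively. The invariant is preserved in both cases. Every path that we follow splits at least $d$ times before it can reach a leaf, so there are at least $2^d$ leaves. □

The proof also applies after fixing the first $m$ bins open and the others closed. That is the subproblem solved by the lower bound heuristic of Wang et al. (2021).

## 5. A Matching Bound at the Root

### 5.1. Estimates for the Sample

A *pseudo-expectation of degree $2\ell$* on a Boolean cube is a normalized linear functional that respects the Boolean equations and is nonnegative on squares of polynomials of degree at most $\ell$. We use two published results.

**Lemma 5 (Guruswami et al. 2022, Theorem 5.1).** *Fix $r\ge2$ and $\gamma>0$, and let $2r\le\ell\le n$. Let $T_1,\dots,T_{N'}$ be $r$-subsets of $[n]$, with repetitions allowed and*
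$$n(n/\ell)^{r/2-1}(\log n)^{C(r,\gamma)}\le N'\le n^{O(1)}.$$
*For independent uniform signs $\sigma_h$, w.h.p. every pseudo-expectation $L$ of degree $2\ell$ on $\{\pm1\}^n$ satisfies $L(\sum_h\sigma_h\prod_{i\in T_h}w_i)\le\gamma N'$.*

**Lemma 6 (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13).** *Let $N\ge n$. An $N\times n$ matrix with independent centered entries, bounded by one and of variance at most $\sigma^2$, has spectral norm at most $C_0(\sigma\sqrt N+\sqrt{\log N})$ w.h.p.*

Put $\ell=2k+\lceil n^\delta\rceil$ and $U=\sum_iy_i/s$. Write $y^T=\prod_{i\in T}y_i$.

**Lemma 7.** *Let $1\le r\le k<\kappa$, and let $T_1,\dots,T_{N'}$ be independent uniform $r$-tuples of distinct items, with $N'\le N$. Then*
$$\mathbb E\sup_L\Big|\sum_hL(y^{T_h})-N'm^{-r}L(U^r)\Big|=o(N),$$
*where $L$ ranges over pseudo-expectations of degree $2\ell$ on $\{0,1\}^n$.*

*Proof.* The mean of $L(y^{T_h})$ is $m^{-r}L(U^r)+O(1/n)$. By symmetrization it suffices to bound $\mathbb E\sup_L|\sum_h\sigma_hL(y^{T_h})|$. Substitute $y=(1+w)/2$ and expand into $2^r$ sums. Those of degree at most one contribute $O(\sqrt{nN})=o(N)$.

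Fix $\gamma>0$. Each other sum is at most $\gamma N$ in absolute value if $N'\le\gamma N$. Otherwise the same bound holds w.h.p. by Lemma 5, since $k<\kappa$ means $a>1+(1-\delta)(k/2-1)$. Each sum is always at most $N$, and $\gamma$ is arbitrary. □

### 5.2. Proof of Theorem 2

By (4), Proposition 1(ii) and compactness, there is a finite list of polynomials of degree at most $k$ with the following property. For each large $s$, one of them satisfies
$$p\le\mathbf 1_{A_s^+},\qquad \mathbb E_{\Pi_{\lambda(s)}}p\ge\varepsilon+3\eta/4. \tag{10}$$
Let $\gamma>0$ be a small constant. Implied constants below do not depend on $\gamma$. Each operation on $L$ lowers its order by a constant, and $C$ is chosen to absorb these losses.

**Fixing the number of items.** Suppose that a feasible $L$ has $L(\sum_jx_j)\le m$. Since $\sum_{i,j}L(y_{ij})=ms$, some bin has $L(x_j)>0$ and $L(\sum_iy_{ij})\ge sL(x_j)$. Multiplying $x_j-y_{ij}\ge0$ by $(1-x_j)^2$ shows that $L(x_jy_{ij})=L(y_{ij})$. So, after conditioning on $x_j=1$ and dropping the index $j$, we have $L(U)\ge1$.

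We now reweight as in Barak et al. (2017). Both $U$ and $m-U$ are sums of squares modulo the Boolean equations. After reweighting by $U^r$, the mean of $U$ is $\mu_r=L(U^{r+1})/L(U^r)$ and its variance is $\mu_r(\mu_{r+1}-\mu_r)$. Hence $1\le\mu_0\le\mu_1\le\dots\le m$, and some $r\le m^2/\gamma$ gives variance at most $\gamma$.

Use that reweighting. Then replace each $y_i$ by $t_iy_i$, and average over independent Bernoulli variables $t_i$ of mean $1/\mu_r$. Removing items preserves the constraints $z^\omega(1-\xi^\omega\cdot y)\ge0$. We obtain a pseudo-expectation, again called $L$, that satisfies these constraints and the chance constraint, with
$$L(U)=1,\qquad L((U-1)^2)\le\gamma+1/s\le2\gamma.$$
By Cauchy–Schwarz, $L(U^r)=1+O(\sqrt\gamma)$ for $r\le k$.

**Large sizes.** Let $V_\omega$ be the number of large sizes in $\omega$. It is binomial with bounded mean. Choose a constant $R'$ with $\mathbb E[V_\omega^k;\ V_\omega>R']\le\gamma$, and put $\Omega'=\{\omega:V_\omega\le R'\}$. Let $X^\omega(y)$ count the selected large items by class.

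A falling-factorial monomial $(X^\omega(y))_\beta$ of degree $r$ is the sum of $y^T$ over the $r$-tuples of distinct items with a prescribed class pattern. Sort these tuples by the ranks that they occupy. For $\omega\in\Omega'$ there are boundedly many rank tuples. For each one, given the sorted sizes, the item tuples in different scenarios are independent and uniform. Lemma 7 and the law of large numbers give, w.h.p. and for all such $L$ at once,
$$\frac1N\sum_{\Omega'}L\big((X^\omega(y))_\beta\big)=\frac{L(U^r)}{m^r}\cdot\frac1N\sum_{\Omega'}(X^\omega(\mathbf 1))_\beta+o(1)=\lambda(s)^\beta+O(\sqrt\gamma).$$
The numbers $\lambda(s)^\beta$ are the factorial moments of $\Pi_{\lambda(s)}$.

For $\omega\in\Omega'$, the indicator $I_\omega=\mathbf 1\{X^\omega(y)\in A_s^+\}$ depends on at most $R'$ variables. By (10), $\frac1N\sum_{\Omega'}L(I_\omega)\ge\varepsilon+\eta/2$ when $\gamma$ is small. The chance constraint then gives
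$$\frac1N\sum_{\Omega'}L(z^\omega I_\omega)\ge\eta/2. \tag{11}$$

**Small sizes.** Let $S_\omega(y)$ be the selected small load. When $I_\omega=1$, the selected large load exceeds $1+\eta/2-b$. Multiplying the bilinear constraint by $I_\omega^2$ yields
$$L\big(z^\omega I_\omega(b-S_\omega)\big)\ge\tfrac\eta2L(z^\omega I_\omega).$$
By Cauchy–Schwarz, $L(z^\omega I_\omega)\le4\eta^{-2}L((S_\omega-b)^2)$.

Let $\Xi$ be the matrix with entries $\xi_i^\omega\mathbf 1\{\xi_i^\omega\le\theta\}-b/s$. Then $S_\omega-b=(\Xi y)_\omega+b(U-1)$. Lemma 6 gives $\|\Xi\|^2\le4C_0^2\theta\Lambda N/s$ w.h.p., and $L(\|\Xi y\|^2)\le\|\Xi\|^2L(\|y\|^2)=\|\Xi\|^2s$. Therefore
$$\frac1N\sum_{\Omega'}L(z^\omega I_\omega)\le\frac{32C_0^2\theta\Lambda+16\Lambda^2\gamma}{\eta^2}<\frac\eta2$$
for small $\gamma$. This contradicts (11). □

## 6. Size of the Gap

By Hoeffding's inequality and a union bound, w.h.p. the sampled overflow probabilities of all $2^n$ item sets are within $O(\sqrt{n/N})=o(1)$ of the true ones. This lets us bound the sampled optimum using the true distribution. Let $\mu_k(\varepsilon)$ be the mean of a Poisson variable that is at least $k$ with probability $\varepsilon$.

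**Corollary 1.** *Let $\delta>0$ and $k+1>\kappa$. Let each size be $2/(2k-1)$ with probability $1/s$, and zero otherwise. For each sufficiently large fixed $m$, w.h.p. the sampled optimum is at least $m/\mu_k(\varepsilon)$, while a tree of order $d=\lfloor n^\delta\rfloor$ needs $2^d$ leaves to exclude $m$ bins.*

*Proof.* A bin overflows exactly when at least $k$ of its sizes are nonzero. For each fixed $\mu>\mu_k(\varepsilon)$, the Poisson limit shows that w.h.p. no feasible bin holds $\mu s$ or more items. Taking $\mu$ close enough to $\mu_k(\varepsilon)$ gives the bound on the optimum, which is an integer.

To apply Theorem 1, we define a law for the set of nonzero items among $s$ items. Put $\pi=1/s$. Give mass $\pi^k$ to the full set, and give each set of size $u<k$ the mass
$$\sum_{r=u}^{k-1}(-1)^{r-u}\binom{s-u}{r-u}(\pi^r-\pi^k).$$
The absolute values of the terms are nonincreasing because $s\pi=1$, so this mass is nonnegative. By Möbius inversion, any $r\le k$ specified items are all nonzero with probability $\pi^r$. The family is therefore $k$-wise independent. Its load exceeds $1-1/(2k-1)$ with probability $s^{-k}$, so Theorem 1 applies. □

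As $\varepsilon\to0$, the factor $1/\mu_k(\varepsilon)$ is asymptotic to $(k!\,\varepsilon)^{-1/k}$. Table 1 gives its values at $\varepsilon=0.05$.

**Table 1.** Gap in Corollary 1 at $\varepsilon=0.05$.

| Sample exponent | Range of $\delta$ | $k$ | Optimum divided by $m$ |
|---|---|---|---|
| $1<a<3/2$ | $0<\delta<3-2a$ | 2 | at least 2.81 |
| $1<a<2$ | $0<\delta<2-a$ | 3 | at least 1.22 |

No polynomial sample size removes the gap for all distributions.

**Corollary 2.** *For every $\varepsilon\in(0,1)$, $a>1$ and $\delta\in(0,1)$, there are $c>1$ and two-point laws $F_s$ for which the conclusion of Corollary 1 holds with optimum at least $cm$.*

*Proof.* Take $k+1>\kappa$ and $\mu=\mu_2(\varepsilon)$. The function $\Delta(u)=\gamma(-1)^{u+1}\binom{k+1}u$ is a trade on $\mathbb N$, and it lowers the mass of $\{u\ge2\}$ by $\gamma k$. For small $\gamma>0$ it is admissible at all Poisson means near $\mu$. Choose such a mean $\mu'>\mu$ with $\Pi_{\mu'}(\{u\ge2\})<\varepsilon+\gamma k/2$.

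Let each size be $2/3$ with probability $\mu'/s$, and zero otherwise. Adding $\Delta$ to the binomial law shows that $r_k(s,2/3)<\varepsilon-\gamma k/2$ for large $s$. Theorem 1 applies, and the optimum is at least $(\mu'/\mu)m$ as before. □

Finally, the exponent $1/k$ cannot be increased when a fixed capacity slack is allowed.

**Proposition 3.** *For $k\ge2$ and $\eta>0$ there is $C$ with the following property. Let $\varepsilon\le1/2$, and let $F_s$ be any law on $[0,1]$ with $r_k(s,1)<\varepsilon$. Then any $s'\le\varepsilon^{1/k}s/C$ independent sizes drawn from $F_s$ have a sum above $1+\eta$ with probability at most $\varepsilon$.*

*Proof.* See Appendix A.3. □

## 7. Concluding Remarks

For identically distributed items, any $a>1$ makes the sampled risks accurate. The bound that the trees of Section 2.2 can prove is nevertheless governed by only $\lfloor\kappa\rfloor$ moments. Combining the bilinear cuts with quantile-lifted probabilistic covers does not move this limit.

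Theorem 1 concerns those trees only. It does not cover general split cuts, symmetry breaking, or exact lifting over the whole chance constraint. The results are also asymptotic in the number of items per bin, and they show a gap only when the bin load stays random on the scale of the capacity. For one fixed log-normal law scaled by $1/s$ and truncated at one, both theorems reduce to comparing the mean load with the capacity. Whether a similar limit holds there on the finer scale $s^{-1/2}$ remains open.

## Appendix A: Proofs

### A.1. Proof of Lemma 2

We shift the polynomial construction of Joffe (1974). Write $\nu_h$ as the image of the uniform law on $[0,1)$ under a map $G_h$ that is constant on each of at most $A_0$ intervals. For $u\in\mathbb F_B=\{0,\dots,B-1\}$, let $\bar g_{hj}(u)$ be the maximum of $g_{hj}\circ G_h$ on $[u/B,(u+1)/B)$. Its average over $u$ is at most $\mathbb E_{\nu_h}g_{hj}+A_0/B$.

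Choose shifts $t_h\in\mathbb F_B$ independently and uniformly. Fix $j$ and a polynomial $P$ over $\mathbb F_B$ of degree less than $\tau$. For large $B$, Hoeffding's inequality gives
$$\mathbb P\Big(\sum_h\bar g_{hj}(P(h)+t_h)>\sum_h\mathbb E_{\nu_h}g_{hj}+\gamma B\Big)\le e^{-\gamma^2B/2}.$$
There are only $mB^\tau$ pairs $(j,P)$, so some choice of shifts works for all of them. Fix that choice.

Now take $P$ uniformly at random, let $u_h=P(h)+t_h\in\mathbb F_B$, and take independent uniform $V_h\in[0,1)$. The variables $Z_h=G_h((u_h+V_h)/B)$ have the required properties. □

### A.2. Proof of Lemma 3

Let $\mathbb E$ refer to independent uniform labels, and let $\varphi_f$ be the density of $\nu_f$. Its orthogonal decomposition is $\varphi_f=1+\sum_W\psi_{f,W}$, where $\psi_{f,W}$ depends on $W\subseteq e_f$ and has mean zero in each label of $W$. By limited uniformity, only sets with $|W|\ge\tau_f$ occur. Define
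$$\tilde{\mathbb E}g=\sum_{|C|\le3D/\zeta}\mathbb E\Big[g\prod_{f\in C}(\varphi_f-1)\Big].$$

**Closures.** Write $V(C)=\bigcup_{f\in C}e_f$. For a set of items $U\supseteq V(C)$, put
$$\iota(U,C)=2|U|-\sum_{f\in C}(2|e_f|-\tau_f).$$
By (5), $\iota(U,C)\ge\zeta|C|$ whenever $|C|\le5D/\zeta$.

Given $S$ with $|S|\le D$, choose a largest $C$ such that $|C|\le5D/\zeta$ and $\iota(S\cup V(C),C)\le2|S|$. The empty set qualifies. Put $U=S\cup V(C)$ and $\varphi_C=\prod_{f\in C}\varphi_f$. Then $|C|\le2D/\zeta$. By maximality, $C$ contains every $f$ with $e_f\subseteq S$.

An *extension* $H$ is a set $C'$ of at most $3D/\zeta$ constraints outside $C$, together with a set $W_f\subseteq e_f$ of size at least $\tau_f$ for each $f\in C'$. Put $\psi_H=\prod_{f\in C'}\psi_{f,W_f}$. Among the items in the sets $W_f$, let

- $b_H$ count those in $U$;
- $l_H$ count those outside $U$ that occur once;
- $v_H$ count those outside $U$ that occur more than once.

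Then $\sum_f|W_f|\ge b_H+l_H+2v_H$. Adding $V(C')$ to $U$ adds at most $l_H+v_H+\sum_f(|e_f|-|W_f|)$ items. Since $\tau_f\le|W_f|$,
$$\iota(U\cup V(C'),C\cup C')\le\iota(U,C)+2(l_H+v_H)-\sum_f|W_f|\le2|S|+l_H-b_H. \tag{12}$$
By the maximality of $C$, every nonempty extension has $b_H<l_H$.

**A local formula.** Let $g$ depend on $U\cup T$, where $|T|\le D$. Expand the factors outside $C$ in the definition of $\tilde{\mathbb E}g$. A term with extension $H$ vanishes unless all $l_H$ singly occurring items lie in $T$. For the remaining $H$, (12) gives $|C\cup C'|\le3D/\zeta$. So the truncation allows every subset of $C$ alongside $C'$, and
$$\tilde{\mathbb E}g=\sum_H\mathbb E[g\,\varphi_C\,\psi_H], \tag{13}$$
where the sum runs over these remaining extensions.

For $T=\emptyset$ only the empty extension remains. Hence $\tilde{\mathbb E}g=\mathbb E[g\varphi_C]$ for functions of the labels in $U$. This proves (ii), and it shows that $\tilde{\mathbb E}$ is nonnegative on nonnegative functions of those labels. Taking $S=\emptyset$ forces $C=\emptyset$, so $\tilde{\mathbb E}1=1$.

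**Positivity.** Order the sets of size at most $D$ by a total order $\prec$ that refines cardinality. Let $\mathcal W_S$ be the span of the functions that depend on a set preceding $S$.

Let $g$ depend on $S$. In the semi-inner product $\mathbb E[g_1g_2\varphi_C]$, project $g$ onto the span of the functions that depend on a set $S'\subseteq U$ with $S'\prec S$. Let $\hat g$ be the residual. Then $g-\hat g\in\mathcal W_S$ and $\tilde{\mathbb E}\hat g^2\ge0$.

We claim that $\tilde{\mathbb E}[\hat gg']=0$ whenever $g'$ depends on a set $T\prec S$. In each term of (13), average $g'\psi_H$ over the labels outside $U$. The result depends only on $S'=U\cap(T\cup\bigcup_fW_f)$. If $H$ is empty, then $S'\subseteq T$. Otherwise
$$|S'|\le|U\cap T|+b_H<|U\cap T|+l_H\le|T|.$$
In both cases $S'\prec S$, so the term vanishes. This proves the claim.

Any function spanned by $\mathcal W_S$ and the functions of $S$ has the form $\hat g+q'$ with $q'\in\mathcal W_S$. Its square has value $\tilde{\mathbb E}\hat g^2+\tilde{\mathbb E}q'^2$. Induction along $\prec$ proves (i). □

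### A.3. Proof of Proposition 3

Take a $k$-wise independent family of $s$ sizes that overflows with probability less than $\varepsilon$. The variance of its sum is at most its mean. Since $\varepsilon\le1/2$, Chebyshev's inequality bounds the mean by $4$.

Call a size *long* if it exceeds $\eta/k$. The expected number of long sizes is at most $M=4k/\eta$. Call a set *critical* if it consists of fewer than $k$ long sizes whose sum exceeds one. Let $E$ be the expected number of critical sets among $s$ items. It is the same for the given family and for independent sizes.

Given that a particular set is critical, $k$-wise independence bounds the expected number of other long sizes by $M$. With conditional probability at least $1/2$, there are then at most $k+2M$ long sizes in all. Any such outcome overflows and contains at most $2^{k+2M}$ critical sets. Hence $E\le2^{k+2M+1}\varepsilon$.

Now take $s'=\rho s$ independent sizes, with $\rho\le1$. A sum above $1+\eta$ requires one of three events:

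- The sizes that are not long sum to more than $\eta$. By Chernoff's bound this has probability at most $(e\rho M/k)^k$.
- At least $k$ sizes are long. This has probability at most $(\rho M)^k$.
- Some set is critical. This has probability at most $\rho E$.

The three bounds sum to at most $\varepsilon$ when $\rho\le\varepsilon^{1/k}/C$ and $C$ is large enough in terms of $k$ and $\eta$. □
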